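# A Corrected and Shorter Regret Analysis for Contextual Dependent Click Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Li and Zhang state an explicit $\tilde O(d\sqrt n)$ regret bound for generalized linear bandits in the dependent click model. We show that their theorem is false as printed: learning from all positions up to the last click biases the estimate and can cause linear regret. We repair the algorithm and give a short, self-contained analysis that uses no concentration inequality or confidence set. For all sufficiently large $n$, it yields the stated bound with the same constant, provided that either the user's exit position is observed or the attraction probabilities are at most $1/K$, where $K$ is the list length. With clicks alone and larger attraction probabilities, it yields the same rate in $d$ and $n$ with an explicit extra factor.

## 1 Introduction

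A system that ranks web pages has to learn from the clicks on its own lists, so it must sometimes display pages whose value is still uncertain. Bandit theory measures the cost of this learning by the regret against the best lists.

In the cascade model, a user reads down a list and leaves at her first click. Bandit algorithms for this model are known both without features [1] and with them [2–4]. The dependent click model (DCM) [5] lets the user continue after a click. Katariya et al. [6] studied DCM bandits without features. Their bounds contain the factor $(1-w_{\max})^{-(K-1)}$, where $w_{\max}$ is the largest attraction probability.

Liu, Li and Zhang [7] combined the DCM with generalized linear attraction probabilities [8, 9]. Their Theorem 1 bounds the regret of an algorithm called GL-CDCM. Its proof rests on a confidence ellipsoid from [9], a linearization of the reward that is proved in [6], and a potential lemma from [2]. These are joined by a summation by parts over positions and a Cauchy–Schwarz inequality over time.

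This paper makes three contributions. First, we show that GL-CDCM can have linear regret, so the printed theorem admits no proof. Second, we analyze a repaired algorithm from scratch, without those three results or the two joining steps. Third, we recover the explicit bound of [7], up to a factor $\gamma$ that equals one in the two cases named in the abstract. With clicks alone and large attraction probabilities, $\gamma$ is exponential in $K$, and we do not remove it.

The simplification comes from one observation. With a squared exploration bonus, adding the *same* number to every index makes all of them upper bounds on the true probabilities. This shift does not change the ranking, so the algorithm need not know it, and the analysis needs only its mean.

The ingredients have earlier sources. The squared bonus, and completing the square against it, appear in Hung et al. [10], whose analysis uses a confidence bound. A capped quadratic bonus is studied in [11]. Charging regret only to observed positions follows [1, 3, 4], of which the generalized linear cascade analysis of Li and Zhang [3] is closest to ours. The second-moment recursion goes back to Lai and Wei [12], the passage from the score to the estimation error follows [8, 9], and the log-determinant potential is standard [13].

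## 2 Problem Formulation

At each step $t\le n$, the agent sees a context $x_{t,a}\in\mathbb R^d$ with $\|x_{t,a}\|_2\le1$ for every item $a\in E=[L]$. It displays a list $\mathbf A_t=(\mathbf a^t_1,\dots,\mathbf a^t_K)$ of distinct items. Let $\mathcal H_t$ contain everything that happened before step $t$, the current contexts and $\mathbf A_t$. Given $\mathcal H_t$, the attraction weights $\mathbf w_t(a)$ and termination weights $\mathbf v_t(k)$ are independent Bernoulli variables with means $\bar w_t(a)=\mu(\theta_*^\top x_{t,a})$ and $\bar v_t(k)$.

The user reads from the top. She clicks at position $k$ if $\mathbf w_t(\mathbf a^t_k)=1$, and leaves satisfied if also $\mathbf v_t(k)=1$. The agent sees the clicks and knows the order of the entries of $\bar v_t$, but it does not know their values or $\theta_*$. The reward function and the regret are
$$f(A,v,w)=1-\prod_{k=1}^K\bigl(1-v(k)w(a_k)\bigr),\qquad \mathcal R(n)=\mathbb E\sum_{t=1}^n\bigl(f(A_t^*,\bar v_t,\bar w_t)-f(\mathbf A_t,\bar v_t,\bar w_t)\bigr),$$
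where $A^*_t$ maximizes $f(\cdot,\bar v_t,\bar w_t)$.

As in [7], the link $\mu$ is continuously differentiable with $\mu'\le k_\mu$, and $\mu'(z)\ge c_\mu>0$ for $|z|\le\|\theta_*\|_2+1$. The parameter $\sigma$ in [7] is the sub-Gaussian constant of [9]. We need only $\operatorname{Var}(\mathbf w_t(a)\mid\mathcal H_t)\le\sigma^2$, which always holds with $\sigma=1/2$.

Put $\bar v_t(K+1)=0$ and $p_v=\max_{t,k}(\bar v_t(k)-\bar v_t(k+1))$, so that
$$\bar v_t(k)\le(K+1-k)\,p_v. \tag{1}$$
For a regularization parameter $\lambda>0$, write
$$\beta=\frac{k_\mu\sigma}{c_\mu}\sqrt{nK},\quad \Lambda=\log\Bigl(1+\frac{Kn}{\lambda d}\Bigr),\quad \Lambda'=\log\Bigl(\sqrt n\Bigl(1+\frac n{\lambda d}\Bigr)\Bigr),\quad b=\frac{\lambda c_\mu^2\|\theta_*\|_2^2}{\sigma^2}.$$
Theorem 1 of [7], with its choice $\delta=1/\sqrt n$, asserts that GL-CDCM satisfies
$$\mathcal R(n)\le B(n):=4Kp_v\,\beta d\sqrt{\Lambda\Lambda'} \tag{2}$$
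for all $n\ge1$ and $\lambda\ge K$. Section 4 refutes this assertion.

## 3 Algorithm and Results

### 3.1 Algorithm

Write $X_{t,k}=x_{t,\mathbf a_k^t}$ and $Y_{t,k}=\mathbf w_t(\mathbf a_k^t)$. The agent records the positions $k\le\mathbf N_t$, using one of two rules throughout.

- **First-click rule.** $\mathbf N_t$ is the position of the first click, or $K$ if there is none. This uses only the feedback available in [7].
- **Exit rule.** $\mathbf N_t$ is the last position the user examines. This requires more feedback than [7] allows.

Under either rule the recorded $Y_{t,k}$ are observed, and *whether $k\le\mathbf N_t$ is decided by the weights at positions before $k$*. The last-click rule of [7] lacks this property.

Replace $\mu(z)$ by $\mu(0)+\int_0^z\max\{\mu'(s),c_\mu\}\,ds$. This changes no attraction probability, and it gives $c_\mu\le\mu'\le k_\mu$ on all of $\mathbb R$. Define $\mathbf V_t=\lambda I+\sum_{s\le t}\sum_{k\le\mathbf N_s}X_{s,k}X_{s,k}^\top$, and let $\hat\theta_t$ solve
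$$\sum_{s\le t}\sum_{k\le \mathbf N_s}\bigl(Y_{s,k}-\mu(\theta^\top X_{s,k})\bigr)X_{s,k}=c_\mu\lambda\theta. \tag{3}$$
This is the first-order condition of a strongly convex function, so it has exactly one solution.

Call a list *sorted by* $u\in\mathbb R^E$ if, for each $j\le K$, the item with the $j$-th largest value of $u$ occupies the position with the $j$-th largest value of $\bar v_t$. Ties may be broken arbitrarily. We write $\|x\|_M^2=x^\top Mx$.

> **Algorithm 1.** Start with $\hat\theta_0=0$ and $\mathbf V_0=\lambda I$. For $t=1,\dots,n$:
>
> 1. Compute $\mathbf U_t(a)=\mu(\hat\theta_{t-1}^\top x_{t,a})+\frac\beta2\|x_{t,a}\|^2_{\mathbf V_{t-1}^{-1}}$ for all $a\in E$.
> 2. Display a list $\mathbf A_t$ sorted by $\mathbf U_t$.
> 3. Record the positions $k\le\mathbf N_t$, and compute $\mathbf V_t$ and $\hat\theta_t$.

There are three changes from GL-CDCM. The recording rule removes the bias. The estimator is regularized and uses the extended link, so it always exists and needs no initial exploration. The bonus is squared, which is only a convenience: Section 3.3 restores the usual form.

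**Lemma 1.** *Let $V$ be positive definite, $V'=V+\sum_i x_ix_i^\top$ and $z=\sum_i\|x_i\|^2_{V^{-1}}$. Then*
$$\frac z{1+z}\le\sum_i\|x_i\|^2_{V'^{-1}}\le\log\frac{\det V'}{\det V}.$$

*Proof.* Let $\alpha_j\ge0$ be the eigenvalues of $V^{-1/2}(V'-V)V^{-1/2}$, whose sum is $z$. The three expressions are the sums over $j$ of the three terms in $\frac{\alpha_j}{1+z}\le\frac{\alpha_j}{1+\alpha_j}\le\log(1+\alpha_j)$. ∎

Since $\operatorname{tr}\mathbf V_t\le\lambda d+nK$, the AM–GM inequality for the eigenvalues gives
$$\log(\det\mathbf V_t/\det\mathbf V_0)\le d\Lambda\qquad(t\le n). \tag{4}$$

**Lemma 2.** *For $0\le t\le n$, we have $\mathbb E\|\hat\theta_t-\theta_*\|^2_{\mathbf V_t}\le(\sigma/c_\mu)^2(d\Lambda+b)$.*

*Proof.* Number the pairs $(s,k)\in[t]\times[K]$ lexicographically by $i=1,\dots,tK$. Put $\xi_i=X_{s,k}\mathbb 1\{k\le\mathbf N_s\}$, $\eta_i=Y_{s,k}-\mu(\theta_*^\top X_{s,k})$, and
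$$W_i=\lambda I+\sum_{j\le i}\xi_j\xi_j^\top,\qquad Z_i=-c_\mu\lambda\theta_*+\sum_{j\le i}\eta_j\xi_j .$$
Condition on $\mathcal H_s$ and the weights at positions before $k$. This fixes $\xi_i$, $W_i$ and $Z_{i-1}$, while $\eta_i$ has mean zero and variance at most $\sigma^2$. Expanding the square and using $W_i\succeq W_{i-1}$, we get
$$\mathbb E\|Z_i\|^2_{W_i^{-1}}\le\mathbb E\|Z_{i-1}\|^2_{W_{i-1}^{-1}}+\sigma^2\,\mathbb E\|\xi_i\|^2_{W_i^{-1}}.$$
The initial value is $\|Z_0\|^2_{W_0^{-1}}=\sigma^2b$. Summing over $i$ and applying Lemma 1 and (4) gives $\mathbb E\|Z_{tK}\|^2_{\mathbf V_t^{-1}}\le\sigma^2(b+d\Lambda)$.

Let $\Delta=\hat\theta_t-\theta_*$. By (3),
$$Z_{tK}=c_\mu\lambda\Delta+\sum_i\bigl(\mu(\hat\theta_t^\top\xi_i)-\mu(\theta_*^\top\xi_i)\bigr)\xi_i .$$
As $\mu'\ge c_\mu$, we have $\Delta^\top Z_{tK}\ge c_\mu\|\Delta\|^2_{\mathbf V_t}$. The Cauchy–Schwarz inequality now gives
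$$c_\mu\|\Delta\|_{\mathbf V_t}\le\|Z_{tK}\|_{\mathbf V_t^{-1}}, \tag{5}$$
and the lemma follows. ∎

### 3.2 Results

Under the exit rule, let $\gamma=1$. Under the first-click rule, suppose that all attraction probabilities are at most $w_{\max}<1$, and let
$$\gamma=\max\Bigl\{1,\ \frac{1-1/K}{1-w_{\max}}\Bigr\}^{K-1}.$$
Thus $\gamma=1$ whenever $w_{\max}\le1/K$, and $\gamma$ never exceeds the corresponding factor in [6]. If the original link takes values in $[0,1]$, as the logistic link does, then $\mu(\|\theta_*\|_2)\le1-c_\mu$, so $w_{\max}=1-c_\mu$ is always admissible.

**Theorem 1.** *For every $n\ge1$ and $\lambda>0$, Algorithm 1 satisfies*
$$\mathcal R(n)\le\gamma Kp_v\bigl[(2\beta+K)\,d\Lambda+\beta b\bigr].$$

With the other parameters fixed, this bound is $\tilde O(d\sqrt n)$ and does not involve $L$. Corollary 1 below compares it with (2).

*Proof.* We first charge the regret of one step to the recorded positions.

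**Lemma 3.** *Let $u\in[0,1]^E$ be determined by $\mathcal H_t$. If $u\ge\bar w_t$ and $\mathbf A_t$ is sorted by $u$, then*
$$f(A_t^*,\bar v_t,\bar w_t)-f(\mathbf A_t,\bar v_t,\bar w_t)\le\gamma Kp_v\,\mathbb E\Bigl[\sum_{k\le\mathbf N_t}(u-\bar w_t)(\mathbf a_k^t)\Bigm|\mathcal H_t\Bigr].$$

*Proof.* A sorted list maximizes $f(\cdot,\bar v_t,u)$. Indeed, $f$ is monotone in the attraction values, and correcting an inverted pair cannot increase the product in $f$, because
$$(1-vy)(1-v'y')-(1-vy')(1-v'y)=-(v-v')(y-y').$$
Hence $f(A^*_t,\bar v_t,\bar w_t)\le f(A^*_t,\bar v_t,u)\le f(\mathbf A_t,\bar v_t,u)$.

Let $v_k,w_k,u_k$ be the values of $\bar v_t,\bar w_t,u$ at position $k$ of $\mathbf A_t$, and put $q_k=\prod_{j<k}(1-v_jw_j)$. Changing one factor at a time gives
$$f(\mathbf A_t,\bar v_t,u)-f(\mathbf A_t,\bar v_t,\bar w_t)=\sum_k q_kv_k(u_k-w_k)\prod_{j>k}(1-v_ju_j)\le\sum_kq_kv_k(u_k-w_k).$$
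It remains to check that $q_kv_k\le\gamma Kp_v\Pr(\mathbf N_t\ge k\mid\mathcal H_t)$. Under the exit rule this probability is $q_k$, and (1) suffices. Under the first-click rule it is at least $(1-w_{\max})^{k-1}$, while (1) and Bernoulli's inequality give
$$q_kv_k\le Kp_v(1-1/K)^{k-1}\le\gamma Kp_v(1-w_{\max})^{k-1}.\qquad∎$$

We now choose $u$. Let $\varepsilon_t=k_\mu^2\|\hat\theta_{t-1}-\theta_*\|^2_{\mathbf V_{t-1}}/\beta$. For every item $a$,
$$|\mu(\hat\theta_{t-1}^\top x_{t,a})-\bar w_t(a)|\le k_\mu\|\hat\theta_{t-1}-\theta_*\|_{\mathbf V_{t-1}}\|x_{t,a}\|_{\mathbf V_{t-1}^{-1}}\le\frac\beta2\|x_{t,a}\|^2_{\mathbf V_{t-1}^{-1}}+\frac{\varepsilon_t}2 .$$
Since $\varepsilon_t$ does not depend on $a$, the list $\mathbf A_t$ is sorted by $u=\min\{1,\mathbf U_t+\varepsilon_t/2\}$. Moreover,
$$0\le u(a)-\bar w_t(a)\le\min\bigl\{1,\beta\|x_{t,a}\|^2_{\mathbf V_{t-1}^{-1}}\bigr\}+\varepsilon_t. \tag{6}$$

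Put $z_t=\sum_{k\le\mathbf N_t}\|X_{t,k}\|^2_{\mathbf V_{t-1}^{-1}}$. By (6), the sum in Lemma 3 is at most $\min\{K,\beta z_t\}+K\varepsilon_t$. A minimum is at most a weighted average, so Lemma 1 gives
$$\min\{K,\beta z_t\}\le\frac{z_t}{1+z_t}\,K+\frac1{1+z_t}\,\beta z_t\le(K+\beta)\log\frac{\det\mathbf V_t}{\det\mathbf V_{t-1}}.$$
Summing over $t$ and using (4), we obtain
$$\mathcal R(n)\le\gamma Kp_v\Bigl[(\beta+K)\,d\Lambda+K\sum_{t=1}^n\mathbb E\,\varepsilon_t\Bigr]. \tag{7}$$
By Lemma 2 and the definition of $\beta$, the last term in the bracket is at most $\beta(d\Lambda+b)$. This proves Theorem 1. ∎

**Corollary 1.** *Algorithm 1 satisfies $\mathcal R(n)\le\gamma B(n)$ in each of the following cases:*

*(a) $n\ge\max\{K^2,K/\sigma^2\}$ and $d\Lambda\ge b$;*

*(b) $n\ge4$, $\lambda=K\le d$, $\sigma=1/2$, and the original link takes values in $[0,1]$.*

Case (a) covers every choice of parameters once $n$ is large, and Section 4 shows that some such condition is necessary. Case (b) includes the logistic model with $K<d$ discussed in [7, Sect. 3.3], at $\lambda=K$.

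*Proof.* By Theorem 1, it suffices to have $K\le\beta$, $b\le d\Lambda$ and $\Lambda\le\Lambda'$. In case (a) these hold because $\beta\ge\sigma\sqrt{nK}$ and $\sqrt n\ge K$.

In case (b), $2c_\mu\|\theta_*\|_2\le\mu(\|\theta_*\|_2)-\mu(-\|\theta_*\|_2)\le1$, so $b\le K$. Also
$$e^{\Lambda'}\ge\sqrt n\,(1+n/d^2)\ge\max\{2,2n/d\}\ge1+n/d=e^\Lambda .$$
If $n\ge4K$, then $\beta\ge K$ and $d\Lambda\ge K\log(1+n/K)\ge b$, as required. If $n<4K$, then $\Lambda\ge0.4\,n/d$ by concavity, and $\Lambda'\ge\log2$, so $B(n)\ge nK^2p_v$. Lemma 3 with $u\equiv1$ gives $\mathcal R(n)\le\gamma nK^2p_v$. ∎

### 3.3 Keeping the Unsquared Bonus

The same proof covers an index of the form used in [7], at the price of one cited inequality. Suppose that the noise is conditionally $\sigma$-sub-Gaussian and that a number $\bar b\ge b$ is known. Run Algorithm 1 with
$$\mathbf U_t(a)=\min\bigl\{\mu(\hat\theta_{t-1}^\top x_{t,a})+\rho\|x_{t,a}\|_{\mathbf V_{t-1}^{-1}},\,1\bigr\},\qquad\rho=\frac{k_\mu\sigma}{c_\mu}\Bigl(\sqrt{d\Lambda+\log n}+\sqrt{\bar b}\Bigr).$$

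For predictable $\xi_i$ and conditionally $\sigma$-sub-Gaussian $\eta_i$, Theorem 1 of [13] states that with probability at least $1-\delta$, for all $i$,
$$\Bigl\|\sum_{j\le i}\eta_j\xi_j\Bigr\|^2_{W_i^{-1}}\le\sigma^2\Bigl(\log\frac{\det W_i}{\det W_0}+2\log\frac1\delta\Bigr).$$
Take $\delta=1/\sqrt n$. By (4) and (5), the event $k_\mu\|\hat\theta_{t-1}-\theta_*\|_{\mathbf V_{t-1}}\le\rho$ has probability at least $1-\delta$. On this event, (6) holds with $u=\mathbf U_t$ and $\varepsilon_t=\rho^2/\beta$, because $2\rho y\le\beta y^2+\rho^2/\beta$. Off it, (6) holds with $u\equiv1$ and $\varepsilon_t=1$. Thus (7) gives
$$\mathcal R(n)\le\gamma Kp_v\bigl[(\beta+K)d\Lambda+nK\rho^2/\beta+K\sqrt n\bigr].$$
As $n\to\infty$, the bracket is $(2d+1+o(1))\beta\log n$, whereas $4\beta d\sqrt{\Lambda\Lambda'}=(\sqrt{24}\,d+o(1))\beta\log n$. So this variant also satisfies $\mathcal R(n)\le\gamma B(n)$ for all large $n$.

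## 4 Counterexamples to the Printed Statement

### 4.1 Short Horizons

No algorithm satisfies (2) for all $n\ge1$ and $\lambda\ge K$. Take $d=K=1$, $\bar v_t(1)=1$, the logistic link, and two items with contexts $\pm1$. For one of $\theta_*=\pm1$, the first step costs at least $(\mu(1)-\mu(-1))/2$ in expectation. However, $B(n)\to0$ as $\lambda\to\infty$ with $n$ fixed.

### 4.2 The Last-Click Rule

The more serious failure persists for large $n$. GL-CDCM [7, Eq. (4) and Algorithm 1] records the positions up to and including the last click, and records nothing if there is no click. It solves (3) with the original link and right-hand side zero. It then sorts by a clipped index as in Section 3.3, with a radius that is $O(\sqrt{\log n})$ when the other parameters are fixed.

Consider $d=1$, $K=2$, $L=4$, the logistic link, $\theta_*=\log(12/13)$ and $\bar v_t=(1/2,1/4)$. Items 1 and 2 always have context $1$. Items 3 and 4 have context $1$ up to step $m=\lceil n/2\rceil$, and context $-1$ afterwards. The contexts $1$ and $-1$ have attraction probabilities $p=0.48$ and $0.52$, respectively.

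**Proposition 1.** *On this instance, for any fixed $\lambda\ge2$, GL-CDCM has $\mathcal R(n)\ge(1/80-o(1))\,n$, whereas $B(n)=O(\sqrt n\log n)$. This holds for any tie-breaking rule and any convention for steps at which its estimate is undefined. It also holds if a step without clicks is recorded as two zeros, as in [6].*

*Proof.* Generate the weights from independent uniform variables attached to steps and positions. Couple the algorithm with a reference run in which both displayed items always have context $1$. The steps of the reference run are i.i.d.

In that run, the mean number of ones recorded per step is $p+(1-p/2)p=0.8448$. A zero is recorded only for the click pattern $01$, which has probability $(1-p)p=0.2496$. Recording the pattern $00$ adds $2(1-p)^2=0.5408$ zeros on average. The fraction $\hat p_t$ of ones among the records therefore converges almost surely to $0.771\ldots$ or $0.516\ldots$, depending on the convention. By the strong law, the following event has probability $1-o(1)$: for every $t\ge m$, there are at least $t$ records and $\hat p_t\in[0.51,0.8]$.

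Work on this event. The two runs have the same records through step $m$. If they agree through a step $t\ge m$, then the algorithm's equation reads $\mu(\hat\theta_t)=\hat p_t$, and $\mathbf V_t\ge n/2$. For large $n$, every bonus is then below $0.01$. Since $\mu(-\hat\theta_t)=1-\hat p_t\le0.49$, items 1 and 2 have index above $1/2$, and items 3 and 4 have index below $1/2$. The algorithm displays items 1 and 2, so the runs agree through step $t+1$.

By induction, each of the last $\lfloor n/2\rfloor$ steps has regret $0.76\cdot0.88-0.74\cdot0.87=1/40$. ∎

Here $\hat\theta_t$ stays positive although $\theta_*<0$. Thus Lemma 1 of [7] fails: the confidence bound of [9] does not apply to data selected by the last click.

## 5 Conclusion

The regret theorem of [7] fails because the decision to record a position depends on that position's own outcome. Once this is repaired, an $\tilde O(d\sqrt n)$ bound follows from a determinant inequality, a second-moment recursion and a telescoping product. Under the conditions of Corollary 1, the published bound holds with its original constant if exits are observed, or from clicks alone if $w_{\max}\le1/K$. We leave open whether some algorithm attains it from clicks alone for arbitrary attraction probabilities.
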